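# ON A DIRECT PROOF OF THE VALIDITY AND TIGHTNESS OF THE SHERALI-DRISCOLL FORMULATION FOR ASYMMETRIC TRAVELING SALESMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

Sherali and Driscoll (2002) used the Reformulation-Linearization Technique (RLT) to obtain a compact model of the Asymmetric Traveling Salesman Problem (ATSP). They proved that this model is valid and that its linear programming relaxation dominates that of Desrochers and Laporte (1991). We give a short, self-contained proof of their theorem that uses neither RLT nor the validity of another model. Three of the constraint families describe the tours exactly when the arc variables are binary. A fourth places two numbers in a common interval, and the Desrochers-Laporte inequality says that their difference is at most its length. We also show that, on the complete directed graph and in the space of the arc variables, the dominance is strict exactly when there are at least five cities.

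---

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest *tour*, or directed Hamiltonian circuit, in the complete directed graph on the cities $N=\{1,\ldots,n\}$, where arc $(i,j)$ costs $c_{ij}$. City 1 serves as the base. The *rank* of a city $j\ge2$ in a tour is the number of arcs traversed from the base to $j$. The models considered here minimize $\sum_{i\ne j}c_{ij}x_{ij}$ over binary vectors $x$ in

$$
X_{\rm ASSN}=\Big\{x\ge0:\ \sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\quad\forall i\in N\Big\}. \tag{1}
$$

Such a vector splits the cities into disjoint circuits, and further constraints must exclude the circuits that miss the base.

Miller, Tucker, and Zemlin (MTZ) (1960) did this with labels $u_j$ that are forced to increase along the selected arcs away from the base. Desrochers and Laporte (1991) strengthened the MTZ constraints. Their model, ATSP-DL, supplements (1) with

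$$
u_j\ge u_i+1-(n-1)(1-x_{ij})+(n-3)x_{ji}\qquad\forall i,j\ge2,\ i\ne j, \tag{2}
$$

$$
1+(1-x_{1j})+(n-3)x_{j1}\le u_j\le(n-1)-(n-3)x_{1j}-(1-x_{j1})\qquad\forall j\ge2. \tag{3}
$$

Sherali and Driscoll (2002) introduced a model ATSP-SD that has additional variables on the arcs. Their main result (their Proposition 1) is that ATSP-SD is valid and that its linear programming (LP) relaxation is contained in that of ATSP-DL. The proof rests on their derivation of the model. This starts from a nonlinear version of the MTZ constraints, forms eight families of product constraints, linearizes them with two families of new variables, and eliminates one of the latter. Adding two of the resulting inequalities gives (2), and the exclusion of subtours is then inherited from ATSP-DL.

Several other works are related. The arc variables of ATSP-SD behave like the single-commodity flow of Gavish and Graves (1978). Comparisons among rank-based and flow-based models appear in Gouveia and Pires (1999) and in the survey of Öncan et al. (2009). Bektaş and Gouveia (2014) and Angulo and Morán (2024) obtain MTZ-type inequalities from convex hulls of small disjunctions, while Dietz et al. (2022) explain them through conditional logic. Velednitsky (2018) shortened the proof of a different containment, that of the subtour elimination polytope in the MTZ polytope. For the theorem treated here, the original argument is the simplest earlier proof that we know.

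In §1, we prove this theorem directly from the linear constraints, and we identify the ingredients retained from the original argument. Section 2, which is not needed for that proof, shows that the containment is strict in the $x$-variables if and only if $n\ge5$. Section 3 contains closing remarks.

## 1. AN INTERVAL PROOF THAT ATSP-SD IS VALID AND DOMINATES ATSP-DL

The model has real variables $u_j$ and $y_{ij}$, where $i,j\ge2$ and $i\ne j$. Constraints (4)–(7) below are the constraints (16)–(19) of Sherali and Driscoll, and (3) is their (20).

**ATSP-SD:** Minimize $\sum_{i\ne j}c_{ij}x_{ij}$ subject to $x\in X_{\rm ASSN}$, $x$ binary, (3), and

$$
\sum_{j\ge2,\ j\ne i}y_{ij}+(n-1)x_{i1}=u_i\qquad\forall i\ge2, \tag{4}
$$

$$
\sum_{i\ge2,\ i\ne j}y_{ij}+1=u_j\qquad\forall j\ge2, \tag{5}
$$

$$
x_{ij}\le y_{ij}\le(n-2)x_{ij}\qquad\forall i,j\ge2,\ i\ne j, \tag{6}
$$

$$
u_j+(n-2)x_{ij}-(n-1)(1-x_{ji})\le y_{ij}+y_{ji}\le u_j-(1-x_{ji})\qquad\forall i,j\ge2,\ i\ne j. \tag{7}
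$$

For $n=2$, both models have the unique tour as their only feasible $x$, with or without integrality (take $u_2=1$). We therefore assume that $n\ge3$.

Put $t_{ij}=1-x_{ij}-x_{ji}$. Moving terms across the inequality signs turns (7) into

$$
u_j-x_{ij}\ \in\ I_{ij}:=\big[\,y_{ij}+y_{ji}+t_{ij},\ \ y_{ij}+y_{ji}+(n-1)t_{ij}\,\big], \tag{7$'$}
$$

and (2) into

$$
(u_i-x_{ji})-(u_j-x_{ij})\le(n-2)t_{ij}. \tag{2$'$}
$$

The point of this form is that $I_{ij}=I_{ji}$.

**Proposition 1.** *Let $n\ge3$.*

(a) *A binary vector $x$ extends to a feasible solution $(x,u,y)$ of ATSP-SD if and only if it is a tour. The extension is unique: $u_j$ is the rank of $j$, and $y_{ij}=u_ix_{ij}$.*

(b) *If $(x,u,y)$ is feasible for the LP relaxation of ATSP-SD, then $(x,u)$ is feasible for the LP relaxation of ATSP-DL.*

**Proof.** (a) Let $x\in X_{\rm ASSN}$ be binary, and call an arc $(i,j)$ *used* if $x_{ij}=1$. On unused arcs, (6) says that $y_{ij}=0$, so each sum in (4) and (5) retains at most one term. What remains of (4)–(6) is the following condition on each used arc $(i,j)$:

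$$
\begin{cases}
u_j=1 & \text{if } i=1,\\
1\le y_{ij}=u_i=u_j-1\le n-2 & \text{if } i,j\ge2,\\
u_i=n-1 & \text{if } j=1.
\end{cases} \tag{8}
$$

Since $u$ cannot increase all the way around a circuit, (8) excludes every circuit that misses city 1. On a tour, (8) holds exactly for the stated values of $u$ and $y$.

These values also satisfy (3) and (7′). For the city of rank 1, the city of rank $n-1$, and any other city, (3) reads $u_j=1$, $u_j=n-1$, and $2\le u_j\le n-2$, respectively. If $i,j\ge2$ are not consecutive on the tour, then (7′) reads $1\le u_j\le n-1$. If they are consecutive, say with $(i,j)$ used, then $I_{ij}$ is the single point $u_i$, which equals both $u_j-x_{ij}$ and $u_i-x_{ji}$.

(b) By (7′), both $u_j-x_{ij}$ and $u_i-x_{ji}$ lie in $I_{ij}=I_{ji}$. Their difference is therefore at most the length $(n-2)t_{ij}$ of this interval, which is (2′). The other constraints of ATSP-DL, (1) and (3), belong to ATSP-SD. □

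**Remark 1.** The interpretation of $y_{ij}$ as the rank of an arc and the factor $t_{ij}$ are due to Sherali and Driscoll, who also illustrate (7) for consecutive cities. Part (b) uses the same two inequalities that they add, and the increasing-label argument is that of Miller et al. (1960). The saving lies in reading both directions of validity off (8), and in using the single interval (7′) for both feasibility and dominance. This removes the nonlinear model, the product constraints, their linearization, and the appeal to the validity of ATSP-DL.

**Remark 2.** The interval also shows that (2) is exactly the result of eliminating $y$ from (7). Indeed, if (2′) holds for $(i,j)$ and $(j,i)$, choose $y_{ij}+y_{ji}$ so that the left endpoint of $I_{ij}$ is the smaller of $u_j-x_{ij}$ and $u_i-x_{ji}$. Both numbers then lie in $I_{ij}$. Any strict gain over ATSP-DL must therefore involve (4)–(6).

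## 2. STRICTNESS OF THE DOMINANCE

Let $P_{SD}$ and $P_{DL}$ be the projections of the two LP relaxations onto the $x$-variables, and let $P$ be the convex hull of the tours. Proposition 1 gives $P\subseteq P_{SD}\subseteq P_{DL}$. Sherali and Driscoll exhibit strictly better bounds on test instances. The next result determines the values of $n$ for which this can happen. Its case $n\ge6$ uses the standard flow-conservation argument for single-commodity models.

**Proposition 2.** *If $n\ge5$, then $P_{SD}\ne P_{DL}$. If $n\in\{3,4\}$, then $P_{SD}=P_{DL}=P$.*

**Proof.** First, let $n\ge6$. Partition the cities into two undirected cycles, each having at least three cities. Set $x_{ij}=x_{ji}=1/2$ on their edges, set $x=0$ elsewhere, and take all $u_j=n/2$. Then $x\in X_{\rm ASSN}$, and (2′) reads $0\le(n-2)t_{ij}$, which is true. With $a=x_{1j}=x_{j1}\le1/2$, constraint (3) reads

$$
2+(n-4)a\le n/2\le n-2-(n-4)a,
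$$

which is also true. Hence $x\in P_{DL}$.

Now suppose that this $x$ extends to some $(x,u,y)$ satisfying (4)–(6), and let $S$ be the city set of the cycle that misses the base. By (6), $y$ vanishes on the arcs that enter or leave $S$. If $Y$ is the total of $y$ on the arcs inside $S$, then summing (4) and (5) over $S$ gives $Y=\sum_{j\in S}u_j=Y+|S|$. This is impossible, so $x\notin P_{SD}$.

Next, let $n=5$. Define $x\in X_{\rm ASSN}$ by

$$
x_{12}=1,\qquad x_{23}=x_{24}=x_{31}=x_{35}=x_{43}=x_{45}=x_{51}=x_{54}=\tfrac12,
$$

with all other entries zero, and take $(u_2,u_3,u_4,u_5)=(1,3,3,3)$. These labels lie in the respective ranges $[1,1]$, $[3,\tfrac72]$, $[2,3]$, and $[3,\tfrac72]$ prescribed by (3). The following table verifies (2′) for both orders of every pair, so $x\in P_{DL}$.

| $\{i,j\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{2,5\}$ | $\{3,4\}$ | $\{3,5\}$ | $\{4,5\}$ |
|---|---|---|---|---|---|---|
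| Absolute value of the left side | 3/2 | 3/2 | 2 | 1/2 | 1/2 | 0 |
| Right side | 3/2 | 3/2 | 3 | 3/2 | 3/2 | 0 |

Suppose that this $x$ extends to some $(x,u,y)$ satisfying (4)–(7). At city 2, (4)–(6) give $y_{23}+y_{24}=u_2=1$ with both terms at least $1/2$, so $y_{24}=1/2$. Then (5) at city 4 and (4) at city 5 give

$$
u_4=y_{54}+\tfrac32,\qquad u_5=y_{54}+2.
$$

But $t_{45}=0$ and $x_{45}=x_{54}$, so (7′) forces $u_4=u_5$. Hence $x\notin P_{SD}$.

For $n\le4$, we use the theorem of Birkhoff (1946) that every doubly stochastic matrix is a convex combination of permutation matrices. It implies that $X_{\rm ASSN}$ is the convex hull of its binary points. For $n=3$, these points are all tours, and we are done.

For $n=4$, the binary points are the six tours $x^T$ and three vectors $M_1,M_2,M_3$, each consisting of two two-city circuits. The sum of any two distinct $M_k$ equals a tour plus its reverse. Thus

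$$
M_1=\tfrac12\big[(M_1+M_2)+(M_1+M_3)-(M_2+M_3)\big]
$$

is an affine combination of tours, as are $M_2$ and $M_3$. Every $x\in P_{DL}$ can therefore be written as $\sum_T\lambda_Tx^T$ with $\sum_T\lambda_T=1$.

Constraint (3) now forces $u_j=2-x_{1j}+x_{j1}$, so the slack in (2′) is an affine function of $x$. For the pair $(i,j)$, this slack equals 4 on the tour $T$ in which $i$ has rank 1 and $j$ has rank 3, and it equals 0 on the other five tours. Its value at $x$ is thus $4\lambda_T$. Every tour arises from such a pair, so all $\lambda_T\ge0$ and $x\in P$. □

## 3. CONCLUSIONS

The theorem of Sherali and Driscoll follows from two observations about the finished model. For a binary assignment, (4)–(6) count the cities along a tour. For an arbitrary assignment, (7) places the two quantities compared by the Desrochers-Laporte inequality in one interval. By Proposition 2 and the separation of a point from a polytope, some cost vector gives ATSP-SD a strictly better LP bound exactly when $n\ge5$. RLT remains the method by which the model was discovered, but it is not needed to verify it. We have not addressed the precedence constrained extension or the computational findings of the original paper.
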